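# Opportunistic Spectrum Access: How Large Must a Reusable File Transfer Table Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Opportunistic Spectrum Access (OSA) model, the policy that minimizes expected file transfer time changes with the file size. A secondary user can avoid recomputing it by storing a lookup table indexed by intervals of file sizes. We determine how many entries a deterministic table needs, in the worst case, to be within a factor $1+\epsilon$ of optimal for every file size. The channels are Bernoulli with known parameters. Their number and rates are arbitrary, and their availability probabilities lie in a fixed range $[p_{\min},p_{\max}]$ with $0<p_{\min}<p_{\max}<1$. If each entry stores a whole sequence of channels, the answer is $(1-p_{\min}+o(1))\,\epsilon^{-1}\ln(1/\epsilon)$. If each entry stores one channel and the table is consulted in every slot, the answer is still $\Theta(\epsilon^{-1}\log(1/\epsilon))$, whereas the standard discretization gives $O(\epsilon^{-2})$. We also show that, already with two channels, no fixed number of entries improves on the worst-case additive loss of the max-throughput policy.

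## I. Introduction

A secondary user (SU) in an OSA network transmits only when the channel it senses is idle. Hu, Doshi and Eun [1], [2] showed that the channel of maximum throughput need not minimize the time to send one file, and they obtained the optimal policy from a shortest path problem. That problem changes with the file size. They therefore asked for policies that can be reused across sizes with a performance guarantee [1, Sec. V-A], and proposed a heuristic.

The simplest reusable policy compares the file size with a list of thresholds. Such structure is optimal in some related models, including Wi-Fi offloading under suitable assumptions [3]. It can also fail, as the counterexamples to monotonicity for energy harvesting transmitters show [4]. To our knowledge, no lower bound on the number of thresholds was known for OSA file transfer.

The closest upper bounds come from approximation schemes. Approximate Pareto sets [5] and $K$-approximation sets [6] describe a monotone value function on a geometric grid. A feedback policy is harder to describe, because it is consulted many times and its rounding errors add up. The usual remedy is a finer grid, as in the scheme of Jiang and Zhao [7] for stochastic unbounded min-knapsack. In our model, a grid of width $\epsilon$ on transfer times up to $1/\epsilon$ gives $O(\epsilon^{-2})$ entries. Chan and He [8] solve unbounded knapsack exactly for all capacities by tabulating $u^2$ values when the data are integers up to $u$. With $u$ of order $1/\epsilon$, this is again quadratic.

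In this paper, we settle the order of the worst-case table size when availabilities are bounded away from $0$ and $1$. We construct channels that force $\Omega(\epsilon^{-1}\log(1/\epsilon))$ entries. We then prove a matching upper bound for feedback tables, so repeated rounding costs only a constant factor. The proof uses known exchange arguments for unbounded knapsack [8]–[10]. Its main new step thins a family of nearly arithmetic trajectories, using random sampling and an overlap count in the spirit of Córdoba's Kakeya estimate [11].

Section II defines the model and two kinds of table, which Sections III and IV treat in turn. Section V discusses additive loss and the scope of the bounds. All proofs are in the appendices.

## II. Model Description

### A. The OSA Model

We use the model of [1], with the slot length as the unit of time. Channel $i\in\{1,\dots,N\}$ has rate $r_i>0$ and is idle in each slot independently with probability $p_i$. The SU senses one channel per slot and transmits if it is idle. The last transmission may take only part of a slot.

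Fix $0<p_{\min}<p_{\max}<1$. A system is *admissible* if every $p_i$ lies in $[p_{\min},p_{\max}]$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on these two bounds.

We call $c_i=1/p_i$ the *cost* of channel $i$. Its mean waiting time is $w_i=c_i-1\ge w_{\min}:=1/p_{\max}-1$. Let $i^*$ be a max-throughput channel and $\rho=r_{i^*}p_{i^*}$. When $s$ bits remain, the next transmission on channel $i$ takes expected time
$$g_i(s)=w_i+\min\{1,s/r_i\}.$$

A *plan* is a sequence $\sigma=(\sigma_1,\sigma_2,\dots)$ of channels, where the SU senses $\sigma_k$ until its $k$-th transmission. Suppose a file of size $F$ needs $m$ transmissions, with $F_k$ bits left before the $k$-th. By [1, Prop. 4.1], its expected transfer time is
$$J(\sigma,F)=\sum_{k=1}^m g_{\sigma_k}(F_k)=\sum_{k=1}^m c_{\sigma_k}-\frac{\sum_{k=1}^m r_{\sigma_k}-F}{r_{\sigma_m}}.\tag{1}$$
The dynamic optimal policy attains $V(F)=\min_\sigma J(\sigma,F)$.

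Each $J(\sigma,\cdot)$ is left-continuous and piecewise linear, with slopes of the form $1/r_i$ and upward jumps. On a bounded range there are finitely many such functions, so $V$ is left-continuous and strictly increasing. By (1) and [1, Props. 3.1 and 4.2],
$$\max\{w_{\min},F/\rho\}\le V(F)\le J(i^*,F)\le F/\rho+w_{i^*},\tag{2}$$
where $i^*$ also denotes the constant plan.

### B. Tables for File Transfer

A *table with $M$ entries* partitions $(0,\infty)$ into $M$ intervals and gives each a label.

- In a *plan table*, the labels are plans. The SU looks up the initial file size once.
- In a *channel table*, the labels are channels. The SU looks up the remaining size in every slot. These are the piecewise constant dynamic policies of [1].

We write $J(\pi,F)$ for the expected transfer time under a table $\pi$. The table is *$\epsilon$-optimal* if $J(\pi,F)\le(1+\epsilon)V(F)$ for all $F>0$.

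Let $M_{\rm plan}(\epsilon)$ be the least $M$ such that every admissible system has an $\epsilon$-optimal plan table with at most $M$ entries. Define $M_{\rm ch}(\epsilon)$ likewise for channel tables. The table may depend on the system.

## III. Plan Tables

Both relative lower bounds come from one example. For small $\epsilon$, set
$$\theta=\frac1{\ln(1/\epsilon)},\quad \beta=(1+2\theta)\epsilon,\quad \lambda=\frac{\epsilon\theta}{3},\quad N=\lfloor\theta/\beta\rfloor .$$
With $p_1=(1+\theta)p_{\min}$, define for $1\le j\le N$
$$c_j=\frac{1+(j-1)\beta}{p_1},\qquad r_j=1-\lambda^j,\qquad l_j=\left\lfloor\frac{1-p_1}{j\beta}\right\rfloor.\tag{3}$$
This system is admissible for small $\epsilon$. Each channel is slightly faster and slightly less available than the previous one.

**Proposition 3.1.** In system (3), let $1\le l\le l_j$. If $J(\sigma,lr_j)\le(1+\epsilon)lc_j$, then $\sigma$ sends this file in exactly $l$ transmissions, and
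$$\sigma_k\ge j\ \text{ for } k\le l,\qquad \sum_{k=1}^l(\sigma_k-j)<l.$$

*Proof:* See Appendix A.

Channel $j$ alone sends this file in expected time $lc_j$, so the proposition applies to every $\epsilon$-optimal table. Channels close to $j$ are thus needed at $l_j$ different file lengths. The harmonic sum $\sum_j l_j$ gives the exact asymptotic size of plan tables.

**Theorem 3.2.** As $\epsilon\to0$,
$$M_{\rm plan}(\epsilon)=(1-p_{\min}+o(1))\,\frac{\ln(1/\epsilon)}{\epsilon}.$$
The same holds if the labels must be constant plans and $V$ is replaced by the static optimum $\min_iJ(i,F)$.

*Proof:* See Appendix B.

## IV. Channel Tables

An entry of a plan table may describe on the order of $1/\epsilon$ transmissions. An entry of a channel table names one channel, and it must serve every file whose remaining size passes through that interval. Our main result is that the same order of entries suffices.

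**Theorem 4.1.** There is a constant $A=A(p_{\min},p_{\max})$ such that, as $\epsilon\to0$,
$$\left(\frac{1-p_{\min}}3-o(1)\right)\frac{\ln(1/\epsilon)}{\epsilon}\le M_{\rm ch}(\epsilon)\le A\,\frac{\ln(1/\epsilon)}{\epsilon}.$$

*Proof:* See Appendix C, which uses a thinning lemma from Appendix D.

The upper bound does not depend on $N$ or the rates. After rounding the costs, every sufficiently long transfer can begin optimally with a long run on one channel. Along that run, $V$ decreases in arithmetic progression. Runs with nearly equal steps can be merged at small loss. Runs with different steps can crowd a region only by meeting many other runs, and then a sparse random sample can serve them. We alternate these two reductions so that both the losses and the numbers of stored entries form geometric series.

Inverting the two theorems gives the performance–complexity tradeoff.

**Corollary 4.2.** Over admissible systems, the best worst-case relative loss achievable with $M$ entries is $\Theta(\log M/M)$ for channel tables and $(1-p_{\min}+o(1))\ln M/M$ for plan tables.

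## V. Practical Considerations

### A. Additive Loss

By (2), the max-throughput policy is a one-entry table that loses at most $w_{i^*}$ on any file. No fixed number of entries guarantees a smaller fraction of this loss.

**Proposition 5.1.** Let $p,\gamma\in(0,1)$ and $M\ge1$. There is a two-channel system, whose unique max-throughput channel has availability $p$, in which every plan or channel table $\pi$ with at most $M$ entries satisfies
$$\sup_{F>0}\,\bigl(J(\pi,F)-V(F)\bigr)\ge(1-\gamma)\frac{1-p}{p}.$$

*Proof:* See Appendix E.

### B. Scope of the Bounds

System (3) uses a growing number of channels with extremely close rates. The example behind Proposition 5.1 is simpler: two channels with integer rates $2M$ and $2M+1$ already force a relative loss of order $1/M$.

Our bounds concern table size. They do not bound the running time of rules that do arithmetic on $F$, such as the heuristic of [1].

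## VI. Conclusion and Future Work

For known Bernoulli channels with availabilities in a fixed range, reusing a policy through $M$ stored intervals costs a relative loss of order $\log M/M$ in the worst case. We leave open the leading constant for channel tables, and whether the logarithm is needed when the number of channels is fixed.

## References

[1] J. Hu, V. Doshi and D. Y. Eun, "Opportunistic spectrum access: Does maximizing throughput minimize file transfer time?" arXiv:2109.11624, 2021.

[2] J. Hu, V. Doshi and D. Y. Eun, "Minimizing file transfer time in opportunistic spectrum access model," arXiv:2210.02557, 2022.

[3] M. H. Cheung and J. Huang, "DAWN: Delay-aware Wi-Fi offloading and network selection," arXiv:1502.07839, 2015.

[4] B. Sayedana and A. Mahajan, "Counterexamples on the monotonicity of delay optimal strategies for energy harvesting transmitters," arXiv:1910.03556, 2019.

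[5] C. H. Papadimitriou and M. Yannakakis, "On the approximability of trade-offs and optimal access of web sources," in *Proc. FOCS*, 2000.

[6] N. Halman, D. Klabjan, C.-L. Li, J. Orlin and D. Simchi-Levi, "Fully polynomial time approximation schemes for stochastic dynamic programs," *SIAM J. Discrete Math.*, vol. 28, 2014.

[7] Z. Jiang and H. Zhao, "An FPTAS for stochastic unbounded min-knapsack problem," arXiv:1903.00547, 2019.

[8] T. M. Chan and Q. He, "More on change-making and related problems," arXiv:2110.02503, 2021.

[9] P. Erdős and R. L. Graham, "On a linear diophantine problem of Frobenius," *Acta Arith.*, vol. 21, 1972.

[10] K.-M. Klein, "On the fine-grained complexity of the unbounded SubsetSum and the Frobenius problem," in *Proc. SODA*, 2022.

[11] A. Córdoba, "The Kakeya maximal function and the spherical summation multipliers," *Amer. J. Math.*, vol. 99, 1977.

## Appendix A: Proof of Proposition 3.1

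Let $F=lr_j$. Since $(j-1)\beta\le\theta$, the hypothesis gives
$$J(\sigma,F)\le lc_1(1+j\beta-\epsilon\theta).\tag{4}$$
More than $l$ transmissions would cost more than $lc_1+c_1(1-p_1)\ge lc_1(1+j\beta)$, contradicting (4). Fewer than $l$ cannot suffice, since $l\lambda<1$ implies $F>l-1$.

If some $\sigma_k<j$, the $l$ transmissions carry at most $l-\lambda^{j-1}<l-l\lambda^j=F$ bits. Hence $\sigma_k\ge j$ for all $k\le l$.

The subtracted term in (1) is at most $2l\lambda<lc_1\epsilon\theta$. So (4) gives $\sum_{k\le l}c_{\sigma_k}<lc_1(1+j\beta)$, which is the remaining claim. ∎

## Appendix B: Proof of Theorem 3.2

*Lower bound.* In system (3), $l_1\le1/\epsilon$ and
$$\sum_{j=1}^N l_j\ge\frac{1-p_1}{\beta}\ln N-N=(1-p_{\min}-o(1))\frac{\ln(1/\epsilon)}\epsilon.\tag{5}$$
Fix $l$. The sizes $lr_j$ with $l_j\ge l$ all lie in $(l-1,l)$. By Proposition 3.1, the plan serving $lr_j$ has average index in $[j,j+1)$ over its first $l$ positions. These sizes therefore lie in distinct entries. Summing the resulting boundaries over $l$ gives $M\ge\sum_{j\ge2}l_j$.

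*Upper bound.* Write $p=p_{\min}$. Since $1/r_i\ge p_i/\rho\ge p/\rho$, the function $J(\sigma,F)-pF/\rho$ is nondecreasing for every plan. Thus
$$W(F)=\frac{V(F)-pF/\rho}{1-p}-1$$
is nondecreasing, left-continuous and unbounded. By (2) and $pw_{i^*}\le1-p$, we have $-1<W\le V$. If $\sigma$ is optimal for size $b$, then for $F\le b$,
$$J(\sigma,F)-V(F)\le(1-p)\bigl(W(b)-W(F)\bigr).\tag{6}$$

Set $u_0=-1$ and $u_{k+1}=u_k+\epsilon\max\{w_{\min},u_k\}/(1-p)$. Each nonempty set $\{F:u_k<W(F)\le u_{k+1}\}$ is an interval with a largest element. Label it with a plan optimal for that element. By (6), the loss on the interval is at most $\epsilon\max\{w_{\min},u_k\}\le\epsilon V(F)$.

Stop at the first $u_k\ge(1-p)/(p\epsilon)$. All remaining sizes have $\epsilon V(F)\ge w_{i^*}$, so by (2) we can label them $i^*$.

The sequence $u_k$ reaches $w_{\min}$ in $O(1/\epsilon)$ steps, and then grows by the factor $1+\epsilon/(1-p)$ per step. The table therefore has at most $(1-p)\epsilon^{-1}\ln(1/\epsilon)+O(1/\epsilon)$ entries.

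Both arguments apply unchanged to constant plans and the static optimum. ∎

## Appendix C: Proof of Theorem 4.1

### A. Lower Bound

Run an $\epsilon$-optimal channel table on the file $l_jr_j$ in system (3). By Proposition 3.1, every rate used lies in $[r_j,1)$. So the remaining size visits each window $(m-1,m]$, $1\le m\le l_j$, exactly once. Let $a_{m,j}\ge j$ be the channel used there.

Give the pair $(m,a_{m,j})$ weight $\max\{0,2-(a_{m,j}-j)\}$. By Proposition 3.1, file $j$ contributes total weight at least $l_j$. A pair $(m,i)$ receives at most $2$ from $j=i$, at most $1$ from $j=i-1$, and nothing else. Hence at least $\frac13\sum_jl_j$ distinct pairs occur.

A window containing $k$ labels contains at least $k-1$ boundaries. Thus $M\ge\frac13\sum_jl_j-l_1$, and (5) gives the lower bound.

### B. From Walks to Tables

Let $n=\lceil1/\epsilon\rceil$ be large and let $C=\lceil1/p_{\min}\rceil$. It suffices to build an $O(1/n)$-optimal table with $O(n\log n)$ entries.

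Round each cost up to a multiple of $1/n$. This multiplies every $g_i(s)$ by a factor in $[1,1+1/(nw_{\min})]$. Among channels of equal cost, keep only the fastest, which does not change $V$. From now on we work in this system, whose costs are distinct and lie in $(1,C]$.

We use the following terms.

- A *point* is a value $v$ in the range of $V$. It determines a unique remaining size.
- A *move* is a pair $(v,c)$ such that the channel of cost $c$ begins an optimal plan at that size. If $v>C$, this transmission is not the last, and the move leads to the point $v-c$.
- A *walk* is a sequence of moves and of jumps to higher points. Its *loss* is the total height of its jumps.
- A *$\delta$-cell* is an interval $((a-1)\delta,a\delta]$ with $a$ an integer.

By left-continuity, any interval $(x,y]$ that contains a point contains a highest one.

**Lemma C.1.** Let $S$ be a finite set of moves. Suppose that from each point $v\le V(s_{\max})$, some walk with moves in $S$ finishes the file with loss at most $e(v)$. Then a channel table on $(0,s_{\max}]$ with at most $|S|$ entries achieves $J(\pi,s)\le V(s)+e(V(s))$.

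*Proof:* View the moves as pairs of a size and a channel. Let $\Phi(s)$ be the minimum of $\sum_t g_{i_t}(s_t)$ over sequences $(s_1,i_1),\dots,(s_m,i_m)$ in $S$ with
$$s_1\ge s,\qquad s_{t+1}\ge s_t-r_{i_t},\qquad s_m\le r_{i_m}.$$
Put $\Phi(s)=0$ for $s\le0$. Then $\Phi$ is nondecreasing, and telescoping along the given walk shows $\Phi(s)\le V(s)+e(V(s))$.

The feasible sequences change only when $s$ passes a stored size. So the channel $i=i_1$ of a minimizing sequence can be chosen constant on each of at most $|S|$ intervals. With this label,
$$\Phi(s)\ge g_i(s_1)+\Phi(s_1-r_i)\ge g_i(s)+\Phi(s-r_i).$$
Induction on the number of transmissions gives $J(\pi,s)\le\Phi(s)$. ∎

### C. Long Runs on Few Channels

Let $L$ be a power of two with $C\le L\le n$. Call $L$ *large* if $L\ge(9C\ln n)^2$. For large $L$, let $B$ be the largest power of two not exceeding $L\ln L/(12C\ln n)$. Otherwise let $B=1$.

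We use the theorem of Erdős and Graham [9] in the following form, which follows from [8, Cor. 4.3]. Given $j$ distinct positive integers at most $u$ with greatest common divisor $d$, every multiple of $d$ that is at least $2u^2/j$ is a nonnegative integer combination of them. The exchanges below adapt those in [8], [10].

**Lemma C.2.** For large $L$, there is a set $H$ of at most $4C^2n/B$ channels with the following property. At every point in $(L,2L]$, some optimal plan begins with $B$ full transmissions on one channel of $H$.

*Proof:* Number the channels by nonincreasing throughput. For an optimal plan, let $x_i$ count the transmissions on channel $i$, excluding the last transmission of the file. Their order does not affect (1). Choose the plan with lexicographically largest $x$.

No nonnegative integer vector $x'$ with $c\cdot x'=c\cdot x$ has $(r\cdot x',x')$ lexicographically larger than $(r\cdot x,x)$. Indeed, a larger $r\cdot x'$ would give a cheaper plan, and an equal one would contradict the choice of $x$.

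It follows that distinct nonnegative integer vectors $y,z\le x$ have distinct costs. Otherwise one of $x-y+z$ and $x-z+y$ would be such an $x'$. Hence
$$\prod_i(1+x_i)\le2nL+1\le n^3.$$
Let $m=\max_ix_i$. We have $\sum_ix_i\ge(L-C)/C\ge L/(2C)$, and concavity gives $\ln(1+x_i)\ge(x_i/m)\ln(1+m)$. Therefore
$$m\ge\frac{L\ln(1+m)}{6C\ln n}.$$
Using $m\ge1$ on the right gives $m\ge L/(9C\ln n)\ge\sqrt L$. Using this in turn gives $m\ge B$.

Now apply the Erdős–Graham theorem to $nc_1,\dots,nc_j$ with $u=Cn$. Their divisor satisfies $d\le Cn/j$, so some multiple $t$ of $d$ lies in $[2C^2n/j,\,3C^2n/j]$. Then $t$ transmissions on channel $j+1$ can be replaced by transmissions on channels $1,\dots,j$ of the same total cost. The replacement carries at least as many bits and is lexicographically larger. Hence $x_{j+1}<3C^2n/j$. So $x_i\ge B$ forces $i\le4C^2n/B$. ∎

### D. Crossing the Range $(L,2L]$

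Put $\eta=L/(100C^2n)$. A *$\delta$-strand* of length $\ell$ is a sequence of moves $(v_1,b_1),\dots,(v_\ell,b_\ell)$ at points in $(L,2L]$ such that:

- the jumps $v_{k+1}-(v_k-b_k)$ are nonnegative and sum to at most $\delta$;
- any two of the costs $b_k$ differ by at most $\delta/\ell$.

Its *exit* is the point $v_\ell-b_\ell$. Every consecutive part of a $\delta$-strand is a $\delta$-strand. For a finite family $\mathcal P$ of strands, $\|\mathcal P\|$ denotes their total length.

Let $\delta_k=18^{-k}\eta$ and $\mu_k=\mu_0^{(20/19)^k}$, where $\mu_0$ is a sufficiently large constant.

**Lemma C.3.** Suppose $\mu_i^{6/17}\delta_i\le1$ for $1\le i\le k$. Let $\mathcal P$ be a family of $\delta_k$-strands with $\|\mathcal P\|\le\mu_kL/\eta$. Then some set of $O(L/\eta)$ moves lets every point of $\mathcal P$ reach an exit of $\mathcal P$ with loss at most $8\eta$.

*Proof:* If $k=0$, store every move of $\mathcal P$. The loss is at most $\eta$.

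If $k\ge1$, apply Lemma D.1 with $K=\mu_k^{2/17}$ and $q=2^{-k}/\mu_k$. It stores at most $3\cdot2^{-k}L/\eta$ moves. It leaves a family of $\delta_{k-1}$-strands of total length
$$O\bigl(18^k\mu_k^{16/17}L/\eta\bigr)\le\mu_k^{19/20}L/\eta=\mu_{k-1}L/\eta .$$
The inequality holds for every $k$ once $\mu_0$ is large, because $16/17<19/20$. Recurse on this family.

In total we store at most $(\mu_0+3)L/\eta$ moves. The loss is at most $\eta+\sum_{i\ge1}(62+52)\delta_i<8\eta$. ∎

**Lemma C.4.** Let $t=1+\log_2(L/B)$. Some set of $O(nt^2)$ moves lets every point in $(L,2L]$ reach a point at most $L$ with loss $O(L/n)$.

*Proof:* The *checkpoints* are the multiples $b$ of $B$ in $[L,2L]$. The *zone* of $b$ is $(b-C,b]$.

*Reaching a zone.* If $L$ is not large, then $B=1$ and every point is already in a zone. Otherwise, let $k$ be least with $\mu_k\ge2C|H|18^k$. Since $L/B\le24C\ln n/\ln L$ and $L/\ln L\le n/\ln n$, Lemma C.2 gives $2C|H|\eta^2\le1$. By minimality of $k$, for $1\le i\le k$,
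$$\mu_i^{6/17}\le\mu_{i-1}^{1/2}\le(2C|H|18^{i-1})^{1/2}\le1/\delta_i.$$

From the highest point $v$ of each $\eta$-cell within $(L,2L]$, repeat the channel given by Lemma C.2. Stop on reaching or passing the largest checkpoint $b<v$. This run has at most $B$ moves and ends in the zone of $b$.

Group the runs by checkpoint, channel, and the $\delta_k$-cell of their end point. Within a group, align the runs at their ends and select the highest move at each position. The end points of the selected runs are nondecreasing, so the selected moves form a $\delta_k$-strand. Its exit lies in the zone, and every starting point in the group is at most $\delta_k$ below a point of the strand.

These strands have total length at most
$$\frac LB\cdot|H|\cdot\frac{2C}{\delta_k}\cdot B\le\mu_k\frac L\eta.$$
By Lemma C.3, $O(n)$ moves let every point reach a zone with loss at most $10\eta$.

*Descending through the zones.* For a checkpoint $b>L$, let $h$ be the largest power of two dividing $b-L$. From the highest point of each $(\eta/t)$-cell within its zone, store optimal moves until the point is at most $b-h$. This takes at most $h$ moves and ends in the zone of $b-h$.

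Either $b-h=L$, or the next value of $h$ is at least twice as large. So we reach a point at most $L$ after at most $t$ stages, with total loss at most $\eta$. There are $t$ possible values of $h$, each shared by at most $L/h$ checkpoints. The number of stored moves is $O(t\cdot L\cdot t/\eta)=O(nt^2)$. ∎

### E. Completing the Table

Let $L_0$ be the least power of two that is at least $C$. From the highest point of each $(1/n)$-cell in $(0,L_0]$, store all moves of an optimal plan. This takes $O(n)$ moves.

Add the moves of Lemma C.4 for every power of two $L\in[L_0,n]$. Values of $L$ that are not large contribute $O(n(\log\log n)^3)$ moves. The large values $L=2^j$ contribute
$$O\Bigl(n\sum_{1\le j\le\log_2n}\Bigl(1+\log\frac{\log_2 n}{j}\Bigr)^2\Bigr)=O(n\log n).$$

These moves serve all points up to a power of two in $(n,2n]$. Let $s_{\max}$ be the largest corresponding size. The losses in successive ranges form a geometric series, so the loss from a point $v$ is $O(v/n)+1/n=O(v/n)$. Lemma C.1 gives an $O(1/n)$-optimal table on $(0,s_{\max}]$.

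Label $(s_{\max},\infty)$ with $i^*$. A file $F>s_{\max}$ has $V(F)>n$. It uses full transmissions on $i^*$ until some size $s\in(0,s_{\max}]$ remains. By (2),
$$J(\pi,F)=\frac{F-s}\rho+J(\pi,s)\le\frac F\rho+O(1)\le(1+O(1/n))V(F).$$
This proves Theorem 4.1. ∎

## Appendix D: The Thinning Lemma

**Lemma D.1.** Let $\delta\le1/100$, $K\ge12$, $K^3\delta\le1$ and $0<q\le1$. For any finite family $\mathcal P$ of $\delta$-strands, there are a set $S$ of at most $3q\|\mathcal P\|$ moves and a family $\mathcal P'$ of $18\delta$-strands such that
$$\|\mathcal P'\|=O\Bigl(\frac{K^8L}{\delta}+\frac{\|\mathcal P\|}{qK^9}\Bigr)$$
and the following hold.

1. Every point of $\mathcal P$ is at most $62\delta$ below a point of $\mathcal P'$, or reaches an exit of $\mathcal P$ through $S$ with loss at most $52\delta$.
2. Every exit of $\mathcal P'$ reaches an exit of $\mathcal P$ through $S$ with loss at most $52\delta$.

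*Proof:* Write $|P|$ for the length of a strand $P$. Its points are at least $1-\delta$ apart, and for every cost $c$ occurring in it,
$$|v_j-v_k-(k-j)c|\le2\delta.\tag{7}$$
A point of $P$ is a *contact* with a strand $R$ if it is within $\delta$ of a point of $R$. If two contacts are $a\ge1$ positions apart on $P$, then (7) gives an integer $b\ge1$ with
$$|ac-bc'|\le6\delta\quad\text{for all costs $c$ of $P$ and $c'$ of $R$.}\tag{8}$$

**Step 1: Sampling.** A strand of $\mathcal P$ is a *neighbor* of a point $v$ if it has a point in $[v,v+50\delta]$. The neighbors of a set of points are the neighbors of its members.

Sample each strand independently with probability $q$, and let $S$ consist of the moves of the sampled strands. A point is *covered* if it has a sampled neighbor. It then reaches an exit with loss at most $51\delta$.

A *gap* is a maximal consecutive part of a strand, called its *parent*, with no covered point. The exit of a gap is either an exit of $\mathcal P$ or at most $\delta$ below a covered point. Every exit of $\mathcal P'$ will be the exit of a gap, which gives property 2.

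Fix a point on a strand. Scan forward from it, listing neighbors in order of first appearance. The expected number listed before the first sampled one is at most $1/q$, and the same holds backward. So the point lies in a gap with more than $K^9$ neighbors with probability at most $2/(qK^9)$.

By Markov's inequality, we can fix a sample for which $|S|\le3q\|\mathcal P\|$ and these gaps have total length at most $6\|\mathcal P\|/(qK^9)$. Put all of them in $\mathcal P'$.

Next consider the gaps of length less than $K$. For each $\delta$-cell they meet, put in $\mathcal P'$ one that contains their highest point in that cell. There are at most $2L/\delta$ cells, so this adds length at most $2KL/\delta$.

**Step 2: Merging.** Each remaining gap has length at least $K$ and at most $K^9$ neighbors. Let $c(P)$ denote the first cost of a gap $P$. Process these gaps by nonincreasing length, applying to each gap $Q$ the first rule that fits.

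- $Q$ is *absorbed* by an earlier leader $P$ if it has a contact with $P$ and all its costs are within $2\delta/|P|$ of $c(P)$.
- $Q$ is *discarded* if, for each of its points $v$, some earlier leader has a point in $[v,v+50\delta]$.
- Otherwise $Q$ becomes a *leader*.

Fix a leader $P$ of length $\ell$ with first point $v_1$. Index each gap absorbed by $P$ so that one contact has the same index as its nearby point of $P$. At most $3\ell$ indices occur. Every point with index $k$ is within $6\delta$ of $v_1-(k-1)c(P)$: the contact contributes $\delta$, (7) contributes $2\delta$, and the jumps and costs of the absorbed gap contribute $3\delta$.

At each index, select the highest move among $P$ and its absorbed gaps. Break the resulting sequence after each selected move that is the last of its own gap. In each part, the jumps are nonnegative and sum to at most $12\delta+3\ell(2\delta/\ell)=18\delta$. The costs differ by at most $4\delta/\ell\le18\delta/(3\ell)$. So each part is an $18\delta$-strand ending at the exit of a gap. Put these parts in $\mathcal P'$.

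Points of leaders and absorbed gaps are now at most $12\delta$ below a point of $\mathcal P'$, and points of discarded gaps are at most $62\delta$ below one. This gives property 1. The added length is at most $3\Lambda$, where $\Lambda$ is the total length of the leaders. It remains to prove that $\Lambda=O(K^8L/\delta)$.

**Step 3: Leaders with close costs.** A move of a leader $P$ is *central* if at least $|P|/4$ moves of $P$ lie on each side of it. There are at least $\Lambda/3$ central moves. Place each central move $(v,c)$ in a *box*, determined by the $\delta$-cell of $v$ and the $\delta$-cell of $c$.

Fix a leader $P$ of length $\ell$. We count pairs consisting of a central move of $P$ and a central move of a later leader $Q$ in the same box. Let $\xi(Q)$ be the largest distance from $c(P)$ to a cost of $Q$. Sharing a box implies $\xi(Q)\le2\delta$.

*Case (a): $\xi(Q)\le K^3\delta/\ell$.* Take two such leaders $Q,Q'$ in one box, with $Q$ earlier. Since $Q'$ was not absorbed, it has a cost more than $\delta/|Q|\ge\delta/\ell$ outside the range of costs of $Q$. Thus their minimum costs or their maximum costs differ by more than $\delta/\ell$. A box therefore holds at most $(2K^3+1)^2\le9K^6$ such leaders. This case gives at most $9K^6\ell$ pairs.

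*Case (b): $\xi(Q)>K^3\delta/\ell$.* We first show that the parent of $Q$ is a neighbor of $P$. Give the two moves in the box index $0$. Let $e$ be the cost of $Q$'s move minus that of $P$'s move, so $|e|\le\delta$. Let $d_k$ be $Q$'s point at index $k$ minus $P$'s point at index $k$. By (7),
$$|d_k+ke|\le5\delta$$
wherever both points exist. By centrality, they exist for $|k|\le|Q|/4$.

- Suppose $|e|\ge40\delta/|Q|$. Take $k$ opposite in sign to $e$, with $|k|=\lceil5\delta/|e|\rceil\le|Q|/4$. Then $0\le d_k\le11\delta$.
- Suppose $|e|<40\delta/|Q|$. Then $\xi(Q)<42\delta/|Q|$, so $|Q|<42\ell/K^3\le\ell/4$. Hence $d_k$ exists along all of $Q$, and $|d_k|\le45\delta$. Since $Q$ was not discarded, some $d_k$ is positive.

In both situations the parent $R$ of $Q$ is a neighbor of $P$. There are at most $K^9$ such parents.

Each such $R$ has a cost $c'$ with $\xi:=|c'-c(P)|\in(K^3\delta/\ell,2\delta]$. Let $a\in[0,\ell)$ be the position on $P$ of a contact with $R$, measured from the first contact. By (8), $a\xi$ is within $6\delta$ of a multiple of $c'$. At most $\ell\xi+2$ multiples are possible. So the number of contacts is at most
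$$(\ell\xi+2)\Bigl(\frac{12\delta}{\xi}+1\Bigr)\le14\ell\delta+\frac{28\delta}\xi\le\frac{42\ell}{K^3}.$$
Each contact gives at most one pair with this parent. This case therefore gives at most $42K^6\ell$ pairs.

Summing over $P$, at most $51K^6\Lambda$ unordered pairs share a box. Boxes with more than $612K^6+1$ moves thus hold at most $\Lambda/6$ moves in total. Ignore these boxes. At least $\Lambda/6$ central moves remain, with $O(K^6)$ in each box.

**Step 4: All leaders.** Count ordered pairs $(x,y)$ of remaining moves whose points share a $\delta$-cell, with $y$ at least as high as $x$. We allow $x=y$. By Cauchy–Schwarz, there are at least
$$\frac{(\Lambda/6)^2}{4L/\delta}\tag{9}$$
such pairs.

Call a pair *resonant* if its costs satisfy $|ac_x-bc_y|\le6\delta$ for some integers $1\le a\le K$ and $1\le b\le2CK$. For fixed $x$, this confines $y$ to $O(K^2)$ boxes. So there are $O(K^8\Lambda)$ resonant pairs.

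For a nonresonant pair, let $P$ be the leader of $x$, and let $R$ be the parent of the leader of $y$. Then $R$ is a neighbor of $P$. By (8), any two contacts of $P$ with $R$ are more than $K$ positions apart, since otherwise the pair would be resonant. So $P$ and $R$ contribute at most $|P|/K+1\le2|P|/K$ pairs. As $P$ has at most $K^9$ neighbors, there are at most $2K^8\Lambda$ nonresonant pairs.

Comparing with (9) gives $\Lambda=O(K^8L/\delta)$. ∎

## Appendix E: Proof of Proposition 5.1

For a large integer $q$, take
$$r_1=q+1,\qquad p_1=p,\qquad r_2=q,\qquad p_2=p(q+1)/q<1.$$
Both channels have throughput $\rho=p(q+1)$. We break this tie at the end.

Call $z=\sum_{k\le m}r_{\sigma_k}-F$ the *overshoot* of a plan. By (1),
$$J(\sigma,F)-\frac F\rho=z\Bigl(\frac1\rho-\frac1{r_{\sigma_m}}\Bigr)\ge z\Bigl(\frac1\rho-\frac1q\Bigr).\tag{10}$$
Every integer $F\ge q^2$ equals $a(q+1)+bq$ for integers $a\ge0$ and $0\le b\le q$. Hence $V(F)=F/\rho$ at these sizes. We show that every table overshoots one of them by at least $q-M$.

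For a plan table, take the plan labeling the unbounded interval. If $F$ is one more than a sufficiently large partial sum of its rates, the overshoot is at least $q-1$.

For a channel table, follow the map $s\mapsto s-r_{\pi(s)}$ from each of $q^2,\dots,q^2+q-1$ until $s\le0$. No starting size lies on another trajectory, so the trajectories form a forest with $q$ leaves. Two distinct sizes have the same successor only if they are consecutive integers with different labels, and there are at most $M-1$ such pairs. The trajectories therefore end at no fewer than $q-M+1$ distinct nonpositive integers. One of them has overshoot at least $q-M$.

By (10), the table loses at least $(q-M)(1/\rho-1/q)$, which tends to $(1-p)/p$ as $q\to\infty$. Fix $q$ for which this loss exceeds $(1-\gamma)(1-p)/p$.

Finally, decrease $p_2$ slightly, so that channel $1$ is the unique max-throughput channel. No transfer time decreases. At the integer sizes above, $V$ increases by at most $q$ times the increase in $c_2$. A sufficiently small change therefore preserves the bound. ∎

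For the remark in Section V-B, take $q=2M$ with $M$ large. In a channel table, the file found above has $V(F)\le q/p$ and overshoot at least $M$. In a plan table, some entry contains $q+1$ consecutive integers from $[q^2,\,q^2+M(q+1)]$. One of them is one more than a partial sum of that entry's rates, so it has overshoot at least $q-1$. In both cases (10) gives an additive loss of $\Omega(1)$ on a file with $V(F)=O(M)$.
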